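# What Should a Greedy Enforcer Be Told?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the predictive enforcement model of Che, Kim, and Mierendorff, crime conditions change over time, crime is detected only through enforcement, and a myopic ("greedy") policymaker does no better with data than without. We ask how the data should be released to her. We start from the stationary prior and consider the intermediate crime rates at which she enforces initially but would let up after a long quiet spell. Real-time release is then a worst possible rule. Among all dynamic disclosure rules, it is optimal to stay silent until the posterior falls to a threshold and then announce an "all-clear." This recovers part, but never all, of the gain from optimal enforcement, and we give sharp lower bounds on that part. When crime is endogenous, enforcement is cheap, and deterrence requires nearly full enforcement, an all-clear rule sustains less crime and a lower long-run loss than any equilibrium of the optimal predictive regime.

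**Keywords:** Data-driven enforcement, dynamic information design, bandit with a changing state, deterrence

## 1 Introduction

An agency that relies on crime forecasts makes two decisions. One is how forecasts are turned into patrols. The other is when new incidents enter the data behind the forecasts. The first is often settled by a simple rule, which sends officers wherever predicted crime justifies the cost. The second may not look like a decision at all, since fresher data make for better forecasts.

Che, Kim, and Mierendorff (2024, henceforth CKM) show that the simple rule can waste the data entirely. In their model, crime conditions follow a hidden Markov chain, and crime is observed only through enforcement. A greedy policymaker (PM) who updates correctly incurs the same loss as one who has no data. CKM go on to study a PM who values exploration. We keep the PM greedy and ask about the second decision: what should she be told, and when?

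We introduce an *analyst* who holds the detection record and commits to a *feed*, an arbitrary dynamic rule for disclosing it. The PM is Bayesian, understands the feed, and forgets nothing. The analyst learns only when the PM enforces. We start from the stationary prior and focus on the intermediate crime rates at which real-time data change the PM's behavior.

First, no feed is worse than real-time release. A greedy PM gains from data only when they convince her that enforcement is strictly unprofitable. With real-time data, she scales back as soon as she is indifferent and never collects that evidence. Even a short clerical delay strictly lowers her discounted loss (Proposition 1).

Second, we find the best feed (Theorem 1). The analyst stays silent until her posterior falls to a threshold and then announces an **all-clear**. The PM stops completely, waits until the news has gone stale, and resumes. The threshold lies below even the cutoff of a forward-looking PM. The feed always falls short of optimal enforcement. It recovers at least half of the gain, however, if the discount rate is at least the sum of the state's two switching rates. We also give a sharp bound valid at every discount rate (Proposition 2).

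Third, the ranking can reverse when criminals respond to enforcement. Suppose that undeterred crime would justify permanent full enforcement, and that deterrence requires nearly full enforcement. A greedy PM with an all-clear feed then sustains less crime and a lower long-run loss than a fully informed optimizing PM, however patient the latter is (Theorem 2). Under an explicit condition, a feed also remains valuable when criminals see everything the PM sees (Proposition 4).

**Related Literature.** The model, its three benchmark regimes, and the equivalence between greedy and non-predictive enforcement are due to CKM, who build on Keller, Rady, and Cripps (2005). The first part of our Proposition 1 adapts their argument about community reporting.

The idea of withholding information so that myopic agents explore comes from Kremer, Mansour, and Perry (2014) and Che and Hörner (2018). The latter, which also treats public recommendations, is the closest precedent. Lyu (2024) allows general signals, while Bénabou and Vellodi (2024) and Smirnov and Starkov (2025) study strategic reviewers. Our problem comes from combining a recurrent hidden state with a receiver who remembers past messages, so that exploration must be restarted indefinitely (see Remark 1).

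Ely (2017), Renault, Solan, and Vieille (2017), and Ashkenazi-Golan, Hernández, Neeman, and Solan (2023) study persuasion of a myopic receiver about a Markov state. Their senders observe the state, whereas our analyst's information is produced by the actions she induces. Ichihashi (2023) shows that restricting an enforcer's information can aid deterrence in a model without dynamic learning.

Our proofs rest on a budget identity and on the convexity of the price that appears in it. The identity is in the spirit of conservation laws for restless bandits (Niño-Mora, 2001), and it leads to ratio formulas reminiscent of Gittins (1979).

## 2 Preliminaries

### 2.1 Setup

The environment is that of CKM. A hidden state moves from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. Let $\alpha:=\rho_L+\rho_H$ and $\pi_0:=\rho_L/\alpha$. Crimes occur only in state $H$, at rate $\ell:=\lambda x$. Here $\lambda$ is the arrival rate of opportunities and $x$ is the probability that one is taken. Enforcement $y_t\in[0,1]$ costs $cy_t$, where $c>0$, and detects and stops a crime with probability $y_t$. Each crime that is not stopped costs 1.

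**Beliefs.** Let $p_t$ be the probability of $H$ given the detection record, with $p_0=\pi_0$. It jumps to 1 at a detection and otherwise follows
$$\dot p=h(p)-y\ell p(1-p),\qquad h(p):=\alpha(\pi_0-p).$$
Without enforcement, a belief $p$ moves in time $t$ to $\phi_t(p):=\pi_0+(p-\pi_0)e^{-\alpha t}$. Under full enforcement, the drift is
$$g(p):=h(p)-\ell p(1-p)=\ell(p-\pi_1)(p-\pi_2),\qquad 0<\pi_1<\pi_0<1<\pi_2.$$
Under every policy, $e^{\alpha t}(p_t-\pi_0)$ is a martingale. Also, $p_t\ge\underline p_t>\pi_1$, where $\underline p$ solves $\dot p=g(p)$ starting from $\pi_0$.

**Payoffs.** For a discount rate $r\ge0$, write
$$\langle Z\rangle:=\limsup_{\bar t\to\infty}\frac{\mathbb E\int_0^{\bar t}e^{-rt}Z_t\,dt}{\int_0^{\bar t}e^{-rt}\,dt}.$$
This is the normalized discounted value if $r>0$ and the long-run average if $r=0$. Let $m:=c/\ell$ be the myopic cutoff. The flow loss $p\ell(1-y)+cy$ equals $c-\ell(m-p)(1-y)$. We therefore evaluate a policy by its **saving** relative to full enforcement,
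$$S:=\ell\,\langle(m-p)(1-y)\rangle.$$
We call $1-y$ *slack*.

### 2.2 Alternative data feeds

The analyst's filtration $\mathcal F$ is generated by the detection record and an independent randomization device. A **feed** consists of a filtration $\mathcal G\subset\mathcal F$, representing the PM's information, and a $\mathcal G$-predictable process $y$ that is greedy. That is, with $q_t:=\mathbb E[p_t\mid\mathcal G_t]$, almost surely and for almost every $t$,
$$y_t=1\ \text{ if }q_t>m,\qquad y_t=0\ \text{ if }q_t<m. \tag{1}$$
Any $y_t\in[0,1]$ is allowed when $q_t=m$. The definition permits arbitrary delay, pooling, and randomization.

Both filtrations are complete and right-continuous. Since $e^{\alpha t}(q_t-\pi_0)$ is a $\mathcal G$-martingale, we take $q$ to be càdlàg. Then $q_\tau=\mathbb E[p_\tau\mid\mathcal G_\tau]$ at bounded $\mathcal G$-stopping times.

If $m\le\pi_1$, the PM always enforces fully. If $m>\pi_0$, she never starts and no data arise. Setting aside the knife-edge $m=\pi_0$, feeds can matter only if
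$$\pi_1<m<\pi_0. \tag{2}$$
This is CKM's Case 3-(b). It is equivalent to $c/\pi_0<\ell<\bar\lambda$, where $\bar\lambda:=c(\alpha-c)/(\rho_L-c)$ if $c<\rho_L$ and $\bar\lambda:=\infty$ otherwise.

**Benchmarks.** A *cutoff policy* with cutoff $u\in(\pi_1,\pi_0)$ enforces fully when $p>u$ and not at all when $p<u$. At $u$, it enforces at the level that holds the belief still. Non-predictive enforcement (NP) is the empty feed, under which $y\equiv1$. Greedy predictive enforcement (GP) is the real-time feed, which yields the cutoff $m$. Optimal predictive enforcement (OP) maximizes $S$ with full data and without constraint (1).

**All-clear rules.** Fix $s\in(\pi_1,m)$. During a *campaign*, the PM enforces fully and the analyst is silent. When $p_t$ reaches $s$, the analyst says so. A *pause* with $y=0$ follows, until the belief has drifted up to $m$ and the next campaign begins. We identify the endpoint $s=\pi_1$ with NP and the endpoint $s=m$ with GP.

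## 3 Exogenous Crime

In this section $x$ is fixed and (2) holds. We first show that GP is a worst feed and then find the best one.

**Proposition 1.** *Every feed yields $S=\ell\langle(m-q)^+\rangle\ge0$, and NP and GP yield $S=0$. If $r>0$, releasing the record with a fixed lag $d$ yields $S>0$ if and only if*
$$0<d<\frac1\alpha\log\frac{\pi_0-\pi_1}{\pi_0-m}.$$

*Proof.* Conditioning on $\mathcal G_t$ and using (1) gives the formula. Under NP and GP, $q_t\ge m$ always.

With lag $d>0$, we have $q_t=\pi_0$ for $t<d$ and $q_t=\phi_d(p_{t-d})$ afterward. So $q_t<m$ exactly when $p_{t-d}<b:=\phi_{-d}(m)$. The upper bound on $d$ says that $b>\pi_1$. If it fails, $q_t<m$ is impossible. If it holds, define $t_b$ by $\underline p_{t_b}=b$. With positive probability, no detection occurs before $t_b+d$. Enforcement is then full until that time, so $q_t<m$ on $(t_b+d,t_b+2d)$. □

### 3.1 The Optimal Feed

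Slack at a low belief is attractive, but the low belief must first be produced by enforcing. To measure this cost, let $T$ solve the linear equation
$$g(p)T'(p)=1+(r+\ell p)T(p),\qquad T(1)=0, \tag{3}$$
on $(\pi_1,1]$, and define
$$K(p):=1+rT(p)-h(p)T'(p),\qquad F:=1+rT(\pi_0).$$
When $r=0$, $T(p)$ is the expected time that full enforcement takes to bring the belief from 1 to $p$. A unit of slack at $p$ uses up one unit of time and undoes $-h(p)T'(p)$ units of past search. We therefore call $K(p)$ the *price of slack*.

The next two lemmas hold for every $\ell>0$, whether or not (2) does.

**Lemma 1.** *(i) $T\ge0$. The function $K$ is strictly convex and strictly decreasing, with $K(1)=0$. It tends to infinity at $\pi_1$ and is not integrable there.*

*(ii) Let $\beta:=\frac{r+\ell\pi_1}{\ell(\pi_2-\pi_1)}$. For some constant $C>0$,*
$$K(p)=Cp\int_p^1\frac{\chi(u)\,du}{(u-\pi_1)^2},\qquad \chi(u):=\frac{1-u}{\pi_2-u}\left(\frac{\pi_2-u}{u-\pi_1}\right)^{\beta}.$$

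*(iii) For $p\in(\pi_1,1)$, $\;-K(p)/K'(p)\le p(p-\pi_1)/\pi_1$.*

*Proof.* See Appendix A.1. □

**Lemma 2 (Budget identity).** *For every $\mathcal F$-predictable policy and every $\bar t$,*
$$\mathbb E\int_0^{\bar t}e^{-rt}(1-y_t)K(p_t)\,dt=T(\pi_0)+\int_0^{\bar t}e^{-rt}dt-e^{-r\bar t}\,\mathbb E[T(p_{\bar t})].$$
*Hence $\langle(1-y)K(p)\rangle\le F$. If $p$ stays bounded away from $\pi_1$, the average is a limit and equals $F$.*

*Proof.* By (3), the expected rate of change of $T(p_t)$ is
$$y\,[gT'-\ell pT]+(1-y)\,hT'=1+rT-(1-y)K.$$
Apply Dynkin's formula to $e^{-rt}T(p_t)$, noting that $T$ is smooth on $[\underline p_{\bar t},1]$. The inequality follows from $T\ge0$. □

Every policy thus has the same budget $F$ to spend on slack. A cutoff policy with cutoff $u\in(\pi_1,\pi_0)$ spends all of it at the belief $u$, so
$$\langle1-y\rangle=\frac F{K(u)},\qquad S=F\,\Gamma(u),\qquad\text{where }\Gamma(u):=\frac{\ell(m-u)}{K(u)}. \tag{4}$$

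The function $\Gamma$ is positive on $(\pi_1,m)$ and vanishes at both ends. It is strictly single-peaked there, because $\gamma K(p)-\ell(m-p)$ is strictly convex for every $\gamma>0$. Let $\hat p$ be the peak. Since $\ell(m-p)\le\Gamma(\hat p)K(p)$ for all $p$, Lemma 2 shows that the cutoff $\hat p$ is optimal among all policies. This recovers CKM's optimal policy in the range (2), with $S_{OP}=F\,\Gamma(\hat p)$.

An all-clear rule spreads the budget over the interval $[s,m]$, with weight
$$w(p):=(\pi_0-p)^{r/\alpha-1}.$$

**Lemma 3.** *For $s\in(\pi_1,m)$, the all-clear rule satisfies (1). For any continuous function $\psi$, the following average is a limit, and*
$$\langle(1-y)\psi(p)\rangle=F\,\frac{\int_s^m\psi\,w\,dp}{\int_s^mK\,w\,dp}.$$

*Proof.* See Appendix A.2. □

We also allow the analyst to disagree with the PM about the cost of enforcement. For $k\in\mathbb R$, let
$$S_k:=\ell\,\langle(k-p)(1-y)\rangle,\qquad \gamma_k(s):=\frac{\ell\int_s^m(k-p)\,w\,dp}{\int_s^mK\,w\,dp}.$$
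Thus $S_k$ is the saving when enforcement is valued at $\ell k$ per unit, and $S_m=S$. By Lemma 1, $\gamma_k$ extends continuously to $[\pi_1,m]$, with $\gamma_k(\pi_1)=0$ and $\gamma_k(m)=\ell(k-m)/K(m)$.

**Theorem 1.** *Assume (2) and let $r\ge0$.*

*(i) For every $k\in\mathbb R$, the maximum of $S_k$ over all feeds is $F\max_{s\in[\pi_1,m]}\gamma_k(s)$. It is attained by the all-clear rule with any maximizing threshold.*

*(ii) For $k=m$, the maximizing threshold $s^*$ is unique. It satisfies*
$$\gamma_m(s^*)=\Gamma(s^*)\qquad\text{and}\qquad \pi_1<s^*<\hat p<m.$$
*The resulting saving $S^*$ satisfies $0<S^*<S_{OP}$.*

*Proof.* See Appendix A.3. □

To understand the threshold, note that $\gamma_m(s)$ is a weighted average of $\Gamma$ over $[s,m]$. A forward-looking PM takes all her slack at the best belief, $\hat p$. A greedy PM who stops at $s$ must take slack at every belief from $s$ to $m$, including the nearly worthless ones close to $m$. The analyst dilutes these by lowering $s$ until the marginal belief is only as good as the average. This takes her past the peak of $\Gamma$.

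The substance of part (i) is that more elaborate feeds do not help. For instance, the analyst could sometimes call a pause just after a detection. She could then end some pauses early, since the PM would suspect that a concealed detection lay behind the recall. Such a feed shortens pauses, but it disperses the analyst's belief while they last. Because the price of slack is convex, it never pays.

### 3.2 Comparison with Benchmarks

NP and GP are the two endpoints of the all-clear family, and every rule between them is strictly better than both. We now ask how much of the gain from OP the best one recovers. Let $\theta:=m/\pi_0=c/(\pi_0\ell)\in(0,1)$ be the cost of full enforcement relative to the average harm from crime.

**Proposition 2.** *Under (2), for every $r\ge0$,*
$$\frac{S^*}{S_{OP}}\ \ge\ b(\theta):=\frac1{\log\frac1{1-\theta}}-\frac{1-\theta}\theta.$$
*If $r\ge\alpha$, then $S^*/S_{OP}\ge1/2$. Both bounds are sharp: $b(\theta)$ is the infimum over all parameters with the given $\theta$, and $1/2$ is the infimum over all parameters with $r\ge\alpha$.*

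*Proof.* See Appendix B. □

The bound tends to $1/2$ as $\theta\to0$. It is about $0.44$ at $\theta=0.5$ and $0.32$ at $\theta=0.9$. The actual share can be much larger. For $\ell=4$, $c=3/2$, $r=2$, and $\rho_L=\rho_H=1$, numerical evaluation gives $s^*\approx0.27$, $\hat p\approx0.30$, $m=0.375$, and a share of about $0.84$.

**Remark 1 (Change and memory).** The gap between $S^*$ and $S_{OP}$ requires both features. With a fixed state, discounting, and a prior above $m$, the optimal policy stops for good at a cutoff, so it is itself an all-clear rule. Suppose instead that the state changes, but each instant has its own continuum of officers who see only the date and a private instruction. Then OP is implementable. Officers told to stand down hold the belief $\hat p<m$. Since beliefs average to $\pi_0$, those told to patrol hold a belief of at least $\pi_0>m$.

## 4 Endogenous Crime and Deterrence

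As in CKM, a criminal now offends if he expects enforcement below $\bar y\in(0,1)$ and refrains if he expects more. He knows that the state is $H$ but sees neither the record nor the feed. His expectation is therefore the long-run average enforcement in state $H$.

Throughout this section, outcomes are evaluated by long-run averages, so $r=0$ and $F=1$ unless stated otherwise. We consider feeds for which
$$A:=\langle1-y\rangle\qquad\text{and}\qquad B:=\langle p(1-y)\rangle$$
exist as limits. Expected enforcement in state $H$ is $1-B/\pi_0$, and $S=cA-\ell B$.

Let $\delta:=\pi_0(1-\bar y)$. An **equilibrium** is a crime level $x\in(0,1]$ and a feed for $\ell=\lambda x$ such that $B\ge\delta$, with equality if $x<1$. An **OP equilibrium** is defined in the same way, with the feed replaced by a cutoff policy that is optimal given $x$ at some discount rate $r\ge0$. Here a cutoff at or below $\pi_1$ means permanent full enforcement, and one at or above $\pi_0$ means none.

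### 4.1 Deterrence under all-clear rules

**Proposition 3.** *(i) For any equilibrium satisfying (2), there is an all-clear equilibrium with the same crime level and a weakly lower loss.*

*(ii) If $\lambda>c/\pi_0$, then for every $\bar y\in(0,1)$ some all-clear equilibrium has a loss strictly below $c$.*

*Proof.* See Appendix C.1. □

For comparison, NP and GP have loss exactly $c$ when $\lambda>c/\pi_0$ (CKM, Propositions 4 and 5). The next result shows that a feed can also outperform OP.

**Theorem 2.** *Suppose $c<\rho_L$ and $\lambda>\bar\lambda$, and fix any $\ell_0\in(c/\pi_0,\bar\lambda)$.*

*(i) There is $\kappa>0$ such that, for all $\bar y$ close enough to 1, some all-clear equilibrium has crime rate $\ell_0$ and long-run saving at least $\kappa(1-\bar y)$.*

*(ii) As $\bar y\to1$, the crime rate in OP equilibria tends to $\bar\lambda$ and their long-run saving is $o(1-\bar y)$. Both statements hold uniformly over OP equilibria and discount rates $r\ge0$.*

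*Hence, for $\bar y$ close enough to 1, the all-clear equilibrium has strictly less crime and a strictly lower long-run loss than every OP equilibrium.*

*Proof.* See Appendix C.2. □

When $\bar y$ is near 1, little slack is compatible with deterrence. An optimizing PM takes so little only if crime is high enough to make slack nearly worthless. Her saving is then the product of two small numbers. The analyst can instead ration slack by making all-clears rare. The PM then takes little slack even though crime is lower, and each unit remains valuable. Commitment over data thus partly replaces commitment over enforcement.

A large $\bar y$ matters for this conclusion. If $\lambda>c/\pi_0$, every equilibrium with a feed has $\ell\ge c/\pi_0$, since otherwise the PM would never enforce. So $S\le c-\ell\delta\le c\bar y$, which vanishes as $\bar y\to0$. For fixed $r>0$, the saving in CKM's OP equilibrium has a positive limit (their Corollary 2).

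### 4.2 Predictive criminals

CKM find that NP, GP, and OP all yield the loss $\min\{c,\pi_0\lambda\}$ when criminals share the PM's data (their Proposition 7). Suppose criminals see the feed, so that $x_t$ can depend on $\mathcal G_t$. Equilibrium now requires both sides to play myopic best responses at each instant.

**Proposition 4.** *Let $m_0:=c/\lambda$. If $0<h(m_0)<c\bar y(1-m_0)$, some feed observed by both the PM and the criminals admits an equilibrium with long-run loss strictly below $c=\min\{c,\pi_0\lambda\}$.*

*Proof.* We use CKM's strategies with $q$ in place of $p$. They are $(x,y)=(m_0/q,\bar y)$ if $q\ge m_0$, and $(x,y)=(1,0)$ otherwise. These are mutual best responses, and the expected flow loss is $\min\{c,\lambda q\}$.

Release the record in real time, except that whenever the public belief reaches $m_0$, impose an embargo of length $\varepsilon$ and then release everything. During an embargo, $q$ drifts upward from $m_0$, so $y=\bar y$. The analyst's belief starts with drift $h(m_0)-c\bar y(1-m_0)<0$. For small $\varepsilon$, an embargo without detections therefore ends at a fixed belief below $m_0$. This event has probability at least $e^{-\lambda\varepsilon}$, and the ensuing pause saves a fixed positive amount.

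Under real-time release above $m_0$, detections arrive at rate $c\bar y$ and the drift is $h(p)-c\bar y(1-p)$. This is affine and negative at both $m_0$ and 1, so a quiet spell of bounded length returns the belief to $m_0$. The cycles between embargoes are thus i.i.d. with finite mean length. The renewal-reward theorem gives a positive long-run saving. □

## 5 Conclusion

At intermediate crime rates, the failure of greedy prediction depends on the timing of the data. Real-time release lets the PM scale back before she has learned anything that lowers her loss. An all-clear rule prevents this, and no other disclosure rule does better. With endogenous crime, it can also supply commitment that an optimizing PM lacks.

Some questions remain open. If $m>\pi_0$ and the prior exceeds $m$, silence may itself persuade the PM to stop, which changes the transitional problem. With community reporting, the analyst would learn during pauses, whereas our proof uses the fact that she does not. Finally, Section 4 constructs equilibria but does not show that a feed implements them uniquely.

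## References

Ashkenazi-Golan, G., P. Hernández, Z. Neeman, and E. Solan (2023): "Markovian Persuasion with Two States," *Games and Economic Behavior*, 142, 292–314.

Bénabou, R., and N. Vellodi (2024): "(Pro-)Social Learning and Strategic Disclosure," NBER Working Paper 32483.

Che, Y.-K., and J. Hörner (2018): "Recommender Systems as Mechanisms for Social Learning," *Quarterly Journal of Economics*, 133(2), 871–925.

Che, Y.-K., J. Kim, and K. Mierendorff (2024): "Predictive Enforcement," arXiv:2405.04764. Revised in 2026 as "Data-Driven Monitoring and Deterrence in a Changing Environment." Result numbers refer to the version of September 13, 2024.

Ely, J. C. (2017): "Beeps," *American Economic Review*, 107(1), 31–53.

Gittins, J. C. (1979): "Bandit Processes and Dynamic Allocation Indices," *Journal of the Royal Statistical Society, Series B*, 41(2), 148–177.

Ichihashi, S. (2023): "Information and Policing," SSRN 4235420.

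Keller, G., S. Rady, and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73(1), 39–68.

Kremer, I., Y. Mansour, and M. Perry (2014): "Implementing the 'Wisdom of the Crowd'," *Journal of Political Economy*, 122(5), 988–1012.

Lyu, C. (2024): "Information Design for Social Learning on a Recommendation Platform," PHBS Working Paper 20241201.

Niño-Mora, J. (2001): "Restless Bandits, Partial Conservation Laws and Indexability," *Advances in Applied Probability*, 33(1), 76–98.

Renault, J., E. Solan, and N. Vieille (2017): "Optimal Dynamic Information Provision," *Games and Economic Behavior*, 104, 329–349.

Smirnov, A., and E. Starkov (2025): "Designing Social Learning," working paper.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

We have $g'=2\ell p-\ell-\alpha$ and $g''=2\ell$. Differentiating (3) once and then again gives
$$gT''=(r+\ell p-g')T'+\ell T,\qquad gT'''=\big(r+2\alpha+\ell(2-3p)\big)T''. \tag{5}$$
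Since $g(1)=-\rho_H$, we get $T'(1)=-1/\rho_H$ and $T''(1)=(r+\alpha)/\rho_H^2>0$. Solve the second equation in (5) by partial fractions, using $\ell(\pi_1+\pi_2)=\ell+\alpha$. This shows that $T''$ is a positive multiple of
$$(p-\pi_1)^{-\beta-2}(\pi_2-p)^{\beta-1}.$$
So $T$ is convex, $T'<0$, and $T\ge0$. Then (3) gives $-T'\ge1/(-g)$, so $K\ge h/(-g)$ on $(\pi_1,\pi_0]$. As $g$ has a simple zero at $\pi_1$ and $h(\pi_1)>0$, $K$ diverges and is not integrable there.

Substituting (3) into the definition of $K$ yields
$$K=\ell pD,\qquad D(p):=-T(p)-(1-p)T'(p)=\int_p^1(1-u)T''(u)\,du.$$
This proves (ii) and shows that $K(1)=K'(1)=0$. It also gives
$$K''=\ell\big[(3p-2)T''-p(1-p)T'''\big].$$
Multiply by $-g>0$, and use (5) and $g+\ell p(1-p)=h$:
$$\begin{aligned}-gK''&=\ell T''\big[(2-3p)h+(r+2\alpha)p(1-p)\big]\\&=\ell T''\big[rp(1-p)+\rho_Hp^2+\rho_L(1-p)(2-p)\big]>0.\end{aligned}$$
So $K$ is strictly convex. Since $K'(1)=0$, it is strictly decreasing. This completes (i).

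Finally, $\chi$ is decreasing, so $\int_p^1\chi(u)(u-\pi_1)^{-2}du\le\chi(p)/(p-\pi_1)$. Hence $-D'/D\ge1/(p-\pi_1)$, and
$$-\frac{K'}K\ge\frac1{p-\pi_1}-\frac1p=\frac{\pi_1}{p(p-\pi_1)},$$
which is (iii). □

### A.2 Proof of Lemma 3

During a pause, $q_t=p_t<m$, so (1) holds. A campaign starts at a commonly known belief $p^0\in\{m,\pi_0\}$. Reset the clock at its start, and let $\tau$ be the time of the next all-clear. Until then, the PM learns only that $\tau>t$. Let $\tilde q_t:=\mathbb E[p_t\mid\tau>t]$ be her belief. Optional stopping for $e^{\alpha t}(\pi_0-p_t)$ gives
$$\pi_0-p^0=(\pi_0-s)\,\mathbb E\big[e^{\alpha\tau}1_{\{\tau\le t\}}\big]+e^{\alpha t}(\pi_0-\tilde q_t)\Pr(\tau>t).$$
The left side is at most $\pi_0-m$. The first term on the right is at least $(\pi_0-m)\Pr(\tau\le t)$. Hence $e^{\alpha t}(\pi_0-\tilde q_t)\le\pi_0-m$. So $\tilde q_t>m$ for $t>0$, and (1) holds during campaigns too.

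Next, take $a\in(\pi_1,m)$ and define $t_a$ by $\phi_{t_a}(a)=m$. The substitution $p=\phi_t(a)$ gives
$$\int_0^{t_a}e^{-rt}\psi(\phi_t(a))\,dt=\frac1{\alpha(\pi_0-a)^{r/\alpha}}\int_a^m\psi\,w\,dp. \tag{6}$$
Let $\xi:=\int_s^m\psi w\,dp\big/\int_s^mKw\,dp$. By (6), each completed pause contributes zero to $\int_0^{\bar t}e^{-rt}(1-y_t)(\psi-\xi K)(p_t)\,dt$. An unfinished pause contributes $O(e^{-r\bar t})$. Since $p_t\ge s>\pi_1$, Lemma 2 gives $\langle(1-y)\psi(p)\rangle=\xi F$. □

### A.3 Optimality among all feeds

By Lemma 3 and (4), the all-clear rule with threshold $s\in[\pi_1,m]$ attains $F\gamma_k(s)$. Let $\gamma^*:=\max_s\gamma_k(s)$, which is at least $\gamma_k(\pi_1)=0$. Define
$$R(p):=\gamma^*K(p)+\ell(p-k).$$
The function $R$ is continuous and convex on $(\pi_1,1]$, and $R\ge-\ell|k|$. By the definition of $\gamma^*$,
$$R(m)\ge0\qquad\text{and}\qquad\int_a^mR\,w\,dp\ge0\quad\text{for all }a\in(\pi_1,m). \tag{7}$$
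Fix any feed, and let
$$J(\bar t):=\mathbb E\int_0^{\bar t}e^{-rt}(1-y_t)R(p_t)\,dt.$$
Up to time $\bar t$, both $p$ and $q$ lie in $[\underline p_{\bar t},1]$, so all integrands below are bounded.

*Step 1: For part (i), it suffices to show that $J(\bar t)\ge-Me^{-r\bar t}$ for some constant $M$.*

Since $\ell(k-p)=\gamma^*K-R$, Lemma 2 would then give
$$\mathbb E\int_0^{\bar t}e^{-rt}\ell(k-p_t)(1-y_t)\,dt\le\gamma^*\Big[T(\pi_0)+\int_0^{\bar t}e^{-rt}dt\Big]+Me^{-r\bar t}.$$
Dividing by $\int_0^{\bar t}e^{-rt}dt$ and letting $\bar t\to\infty$ yields $S_k\le\gamma^*F$.

*Step 2: If $R$ is negative somewhere on $(m,1]$, then $J\ge0$.*

In this case, convexity and $R(m)\ge0$ imply $R\ge0$ on $(\pi_1,m]$. The action $y_t$ is $\mathcal G_t$-measurable, and $y_t<1$ requires $q_t\le m$. By Jensen's inequality, for almost every $t$,
$$\mathbb E[(1-y_t)R(p_t)]\ge\mathbb E[(1-y_t)R(q_t)]\ge0.$$

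In Steps 3 to 5, we may therefore assume that $R\ge0$ on $[m,1]$. Fix $\varepsilon\in(0,m-\pi_1)$. Set $\tau_0:=0$ and define the $\mathcal G$-stopping times
$$\sigma_n:=\inf\{t\ge\tau_{n-1}:q_t<m-\varepsilon\},\qquad\tau_n:=\inf\{t\ge\sigma_n:q_t\ge m\}.$$
Call $[\sigma_n,\tau_n)$ a *spell*. Because $q$ is càdlàg, only finitely many spells begin by time $\bar t$, and $q_{\tau_n}\ge m$ whenever $\tau_n$ is finite. During a spell, $q<m$, so there is no enforcement and no detection. Thus
$$p_t=\phi_{t-\sigma_n}(p_{\sigma_n})\qquad\text{for }\sigma_n\le t\le\tau_n. \tag{8}$$

*Step 3: No spell lasts longer than $\Delta$, where $\phi_\Delta(0)=m$.*

Fix a rational $t$. On the $\mathcal G_t$-measurable event $\{\sigma_n+\Delta\le t<\tau_n\}$, (8) gives $p_t\ge m$ and hence $q_t\ge m$. But $q_t<m$ during a spell, so this event is null.

*Step 4: Each spell completed by time $\bar t$ makes a nonnegative expected contribution to $J(\bar t)$.*

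We condition on what the PM knows at the *end* of the spell. Drop the index $n$ and work on $\{\tau\le\bar t\}$. This event and the times $\sigma$ and $\tau$ are $\mathcal G_\tau$-measurable. Let $a:=\mathbb E[p_\sigma\mid\mathcal G_\tau]>\pi_1$. Since $\phi_t$ is affine, (8) and Jensen's inequality give
$$\mathbb E\Big[\int_\sigma^\tau e^{-rt}R(p_t)\,dt\;\Big|\;\mathcal G_\tau\Big]\ge e^{-r\sigma}\int_0^{\tau-\sigma}e^{-rt}R(\phi_t(a))\,dt.$$
By (8) again, $\phi_{\tau-\sigma}(a)=q_\tau\ge m$.

If $a\ge m$, the path $\phi_t(a)$ stays in $[m,1]$, where $R\ge0$. If $a<m$, the path reaches $m$ at a time $t_a\le\tau-\sigma$. The integral up to $t_a$ is nonnegative by (6) and (7), and after $t_a$ the path stays in $[m,1]$. In either case, the right side is nonnegative.

*Step 5: The bound in Step 1 holds.*

At most one spell is unfinished at $\bar t$. By Step 3, it contributes at least $-Me^{-r\bar t}$, where $M:=\ell|k|\Delta e^{r\Delta}$.

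The event that $t$ lies in no spell is $\mathcal G_t$-measurable, and on it $q_t\ge m-\varepsilon$. Applying Jensen's inequality as in Step 2, such times contribute at least $-\bar t\,\eta(\varepsilon)$ in total. Here $\eta(\varepsilon)$ is the maximum of the negative part of $R$ on $[m-\varepsilon,1]$. Together with Step 4, this gives
$$J(\bar t)\ge-Me^{-r\bar t}-\bar t\,\eta(\varepsilon).$$
Since $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, part (i) follows.

*Step 6: Part (ii) holds.*

The function $\gamma_m$ is positive on $(\pi_1,m)$ and zero at both ends, so every maximizer is interior. Differentiation gives
$$\gamma_m'(s)=\frac{K(s)w(s)}{\int_s^mKw\,dp}\,\big[\gamma_m(s)-\Gamma(s)\big].$$
Thus every maximizer satisfies $\Gamma(s)=\gamma_m(s)=\gamma^*$.

Now $\gamma_m(s)$ is the average of $\Gamma$ on $[s,m]$ with weight $Kw$, and $\Gamma$ strictly decreases on $[\hat p,m]$. So $\gamma_m(s)<\Gamma(s)$ for $s\in[\hat p,m)$. Every maximizer therefore lies in $(\pi_1,\hat p)$, where $\Gamma$ strictly increases. This gives uniqueness, and $0<S^*=F\,\Gamma(s^*)<F\,\Gamma(\hat p)=S_{OP}$. □

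## B Proof of Proposition 2

Let $\nu:=r/\alpha$ and $d:=(m-\hat p)/(\pi_0-m)$. Use the threshold $s=\hat p$ and the bound $K\le K(\hat p)$ on $[\hat p,m]$. Substituting $v=(m-p)/(m-\hat p)$ gives
$$\frac{S^*}{S_{OP}}\ge\frac{\gamma_m(\hat p)}{\Gamma(\hat p)}\ge\frac{\int_0^1v\,(1+vd)^{\nu-1}\,\mathrm dv}{\int_0^1(1+vd)^{\nu-1}\,\mathrm dv}.$$
The right side is a weighted mean of $v$ on $[0,1]$. If $\nu\ge1$, the weight is nondecreasing, so the mean is at least $1/2$.

In general, $d<\bar d:=\theta/(1-\theta)$, so the ratio of $(1+vd)^{\nu-1}$ to $(1+v\bar d)^{-1}$ increases in $v$. The mean is therefore at least the mean under the latter weight, which is
$$\frac1{\log(1+\bar d)}-\frac1{\bar d}=b(\theta).$$

For sharpness, fix $\ell$, $\theta$, $\pi_0$, and $\nu\in\{0,1\}$. Let $\alpha\to0$ with $r=\nu\alpha$. Then $\pi_1\to0$, $\pi_2\to1$, and $\beta\to0$, and (2) eventually holds. By Lemma 1(ii) and dominated convergence,
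$$\frac{K(p)}C\to p\int_p^1u^{-2}du=1-p\qquad\text{for each }p\in(0,1).$$
Let $\bar e$ be the $w$-weighted mean of $m-p$ on $[0,m]$. It equals $m\,b(\theta)$ if $\nu=0$ and $m/2$ if $\nu=1$. For every $s$, we have $\gamma_m(s)\le\ell\bar e/K(m)$. For each fixed $u\in(0,m)$, we eventually have $\Gamma(\hat p)\ge\ell(m-u)/K(u)$. Hence
$$\limsup_{\alpha\to0}\frac{S^*}{S_{OP}}\le\frac{\bar e}{m-u}\cdot\frac{1-u}{1-m}.$$
Let $u\to0$, and then let $\pi_0\to0$, so that $m=\theta\pi_0\to0$. The bound tends to $b(\theta)$ if $\nu=0$ and to $1/2$ if $\nu=1$. □

## C Analysis for Section 4

Write $K_r$ for the price of slack at discount rate $r$. As $T$ solves the linear equation (3), $K_0(p)$ is jointly continuous in $(\ell,p)$ on $\{p>\pi_1(\ell)\}$.

Under (2), let $\bar p_s$ and $\bar K_s$ be the means of $p$ and $K_0$ on $[s,m]$ with weight $w=1/(\pi_0-p)$. By Lemma 3, the all-clear rule with threshold $s$ has
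$$A_s=1/\bar K_s,\qquad B_s=\bar p_s/\bar K_s.$$
These are continuous on $[\pi_1,m]$ and vanish only at $s=\pi_1$. Also, $B_m=mA_m$. Since $K_0$ is decreasing, $A_s\le A_m=1/K_0(m)$.

### C.1 Proof of Proposition 3

For part (i), take a feed with averages $(A,B)$. It suffices to find $s$ with $B_s=B$ and $A_s\ge A$. Theorem 1(i) says that
$$kA-B\le\max_s\,(kA_s-B_s)\qquad\text{for every }k. \tag{9}$$
Dividing by $k$ and letting $k\to\infty$ gives $A\le A_m$. By (1), $B=\langle q(1-y)\rangle\le mA\le B_m$.

If $B=B_m$, take $s=m$. If $B=0$, then $A\le B/\pi_1=0$, so take $s=\pi_1$. Otherwise, choose $s\in(\pi_1,m)$ with $B_s=B$, and set
$$\gamma:=\frac{\ell(\bar p_s-s)}{K_0(s)-\bar K_s}>0,\qquad k:=s+\frac{\gamma K_0(s)}\ell>0,\qquad R:=\gamma K_0+\ell(p-k).$$
Then $R$ is strictly convex, $R(s)=0$, and $\int_s^mRw\,dp=0$. So for some $s'\in(s,m)$, $R$ is positive on $(\pi_1,s)$, negative on $(s,s')$, and positive on $(s',m]$. It follows that $\int_a^mRw\,dp\ge0$ for all $a\in(\pi_1,m)$. In other words, $\gamma_k(a)\le\gamma=\gamma_k(s)$. Thus $s$ attains the maximum in (9), so $kA-B\le kA_s-B_s$ and $A\le A_s$.

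For part (ii), let $\ell\downarrow c/\pi_0$, so that $m\uparrow\pi_0$. Since $K_0(\pi_0)=1$, we have $B_m\to\pi_0>\delta$. Hence some $\ell<\lambda$ satisfying (2) admits an interior threshold $s$ with $B_s=\delta$. This is an equilibrium, and its saving is $\ell(m-\bar p_s)A_s>0$. □

### C.2 Proof of Theorem 2

*Step 1: Part (i) holds.*

Set $x=\ell_0/\lambda<1$, so that (2) holds, and fix $s_0\in(\pi_1,m)$. If $\delta<B_{s_0}$, some $s\in(\pi_1,s_0)$ has $B_s=\delta$ and so yields an equilibrium. Since $\bar p_s\le\bar p_{s_0}<m<1$, its saving is
$$\ell_0\,\delta\,\frac{m-\bar p_s}{\bar p_s}\ \ge\ \ell_0\pi_0(m-\bar p_{s_0})(1-\bar y).$$

*Step 2: Every OP equilibrium has $\ell<\bar\lambda$ and a cutoff $\hat p\in(\pi_1,\pi_0)$ such that*
$$\frac{\hat p}{K_0(\hat p)}=\delta\qquad\text{and}\qquad0<m-\hat p\le\frac{\hat p\,(\hat p-\pi_1)}{\pi_1}. \tag{10}$$

If $\ell\ge\bar\lambda$, then $m\le\pi_1$, and every cutoff above $\pi_1$ yields a negative saving. The PM would enforce fully, contradicting $B\ge\delta$. So $\ell<\bar\lambda<\lambda$, which means $x<1$ and $B=\delta\in(0,\pi_0)$. This rules out both full and zero enforcement, so $\hat p\in(\pi_1,\pi_0)$.

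Formula (4) does not require (2). Applied with $r=0$, it gives the equality in (10). Applied at the PM's own discount rate $r$, it shows that $\hat p$ maximizes $(m-p)/K_r(p)$ on $(\pi_1,\pi_0)$. The first-order condition is $m-\hat p=-K_r(\hat p)/K_r'(\hat p)$, and Lemma 1 gives the inequalities.

*Step 3: Part (ii) holds.*

Condition (10) does not involve $r$, so the following limits are uniform. Let $\pi_*:=\pi_1(\bar\lambda)>0$. As $\pi_1$ decreases in $\ell$, we have $\hat p>\pi_1\ge\pi_*$. By (10), $m\le\hat p^2/\pi_1\le1/\pi_*$. So $\ell$ lies in the compact interval $[c\pi_*,\bar\lambda]$.

For each $\eta>0$, $K_0(p)$ is bounded over all $\ell$ in this interval and $p\ge\pi_1(\ell)+\eta$. But $K_0(\hat p)\ge\pi_*/\delta\to\infty$ as $\bar y\to1$. Hence $\hat p-\pi_1\to0$, and (10) gives $m-\hat p\to0$.

It follows that $c/\ell-\pi_1(\ell)\to0$. This function is continuous on $[c\pi_*,\bar\lambda]$ and vanishes only at $\bar\lambda$, so $\ell\to\bar\lambda$. Finally, by (4) and (10), the long-run saving is
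$$\frac{\ell(m-\hat p)}{K_0(\hat p)}=\ell\,\delta\,\frac{m-\hat p}{\hat p}\le\frac{\bar\lambda}{\pi_*}(m-\hat p)\,\delta=o(1-\bar y).\qquad\square$$
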